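\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{cite}
\usepackage[margin=1.0in]{geometry}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\NC}{\mathcal N}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{Gph}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{On the Existence of Convergent Forward-Backward Algorithms for Solving Monotone Inclusions}
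\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In infinite dimension, splitting methods for $0\in(A+B)x$ that evaluate $A$ explicitly are analyzed under a continuity or boundedness assumption on $A$. This paper asks whether any algorithm can do without such assumptions, and proves three results. (i) For set-valued $A$, none can. For every deterministic algorithm based on local information, there is a convex, uniformly continuous, everywhere subdifferentiable function on the nonnegative orthant of $\ell^2$ with a unique minimizer, to which the iterates do not converge even weakly. For a randomized algorithm, the probability of convergence can be made arbitrarily small. (ii) If $A$ is single-valued and radially continuous on the closure of $\dom(B)$, a conceptual algorithm converges strongly to the best approximation solution, although $A$ may be unbounded on compact sets. A variant handles nowhere continuous differential operators. (iii) In a reflexive Banach space, a single-valued monotone operator on a closed convex set $C$ has a maximal monotone sum with every maximal monotone operator whose domain lies in $C$ if and only if it is radially continuous. The tool behind (ii) and (iii) is that Minty's inequality need only be verified on a dense set, even without local boundedness.
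\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space, let $B:\HH\rightrightarrows\HH$ be maximal monotone, and let $A$ be a monotone operator with $\dom(B)\subseteq\dom(A)$. We study the \emph{inclusion problem}
\begin{equation}\label{A+B}
\text{find}\quad x\in\HH\quad\text{such that}\quad 0\in(A+B)x,
\end{equation}
whose solution set $\zer(A+B)$ is supposed to be nonempty. If $B$ is the normal cone $\NC_C$ of a closed convex set $C$, then \eqref{A+B} is a variational inequality. If moreover $A=\partial f$, it is the optimality condition for minimizing $f$ over $C$.

A \emph{forward-backward algorithm} has access to $A$ through its values (forward steps) and to $B$ through its resolvents $J_{\alpha B}:=(I+\alpha B)^{-1}$ (backward steps). Backward steps require nothing beyond maximal monotonicity. Forward steps come with additional hypotheses, and a long line of work has been devoted to weakening them. Our purpose is to find out how far this can go when the algorithm itself may be chosen freely.

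\subsection{Assumptions on the Forward Operator}

The classical iteration $x^{k+1}=J_{\alpha_kB}(x^k-\alpha_kAx^k)$ converges weakly, for suitable stepsizes, when $A$ is cocoercive \cite{BC}. Beyond cocoercivity, the known results fall into two groups.
\begin{description}
\item[Single-valued operators.] Tseng \cite{Tseng} added a second forward step and a backtracking search, and required a local form of uniform continuity. The extensions in \cite{BD,BR} use uniform continuity on weakly compact sets, and so does the recent linesearch method of Mu\~noz Garc\'ia and Rold\'an \cite{MR}, unless its stepsizes stay away from zero. These papers also \emph{assume} that the sum is maximal monotone. Plain continuity is enough in finite dimension \cite{JE}, and also when $B=0$ and $A$ is defined everywhere \cite{Nev}.
\item[Set-valued operators.] Here the usual hypothesis is that $A$ is bounded on bounded sets, or at least along the iterates. See \cite{Bruck} for iterative regularization, \cite{AIS} for the projected subgradient method, and \cite{BI} for a strongly convergent method for variational inequalities.
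\end{description}
Our starting point is the work of Bello-Cruz and Hazaimah \cite{BH}. They take $A=A_1+A_2$ on $\HH$, with $A_1$ cocoercive and $A_2$ monotone and uniformly continuous. By projecting the initial point onto two halfspaces at each iteration, they obtain strong convergence to the best approximation solution $\Pi_{\zer(A+B)}(x^0)$. Their backtracking test,
\begin{equation}\label{test}
\alpha\la A_2x-A_2\bar x,x-\bar x\ra\le\delta\|x-\bar x\|^2,
\end{equation}
controls an inner product, where Tseng's test controls the norm $\|A_2x-A_2\bar x\|$. This suggests that only the scalar quantities $\la Ay,y-x\ra$ need to behave well, and raises the question of whether monotonicity alone makes them do so.

The answer is different for the two groups. We call a single-valued $A$ \emph{radially continuous} if $t\mapsto\la A(x+t(y-x)),y-x\ra$ is always continuous on $[0,1]$, and we prove the following.
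\begin{description}
\item[(i)] \emph{For set-valued $A$, no convergent forward-backward algorithm exists} (Theorems \ref{t:orthant} and \ref{t:compact}). This holds even if only weak convergence is requested, $A=\partial f$, $B=\NC_C$, all of $A$, $B$, $A+B$ are maximal monotone, and each query reveals $f$ near the query point. One may further require either that the solution be unique or that $C$ be compact. In the first case, randomized algorithms are ruled out as well.
\item[(ii)] \emph{For single-valued $A$, radial continuity on $\overline{\dom}(B)$ is enough} for one algorithm to converge strongly to the best approximation solution (Theorem \ref{t:S}). If $\HH$ is separable and $A+B$ is maximal, it suffices that $A$ be hemicontinuous on a smaller set, which is $\dom(B)$ when $B$ is linear (Theorem \ref{t:D}).
\item[(iii)] \emph{Radial continuity on $\overline{\dom}(B)$ makes $A+B$ maximal monotone}, in every reflexive Banach space, and a converse holds (Theorem \ref{t:sum}).
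\end{description}

Result (i) differs from the lower bounds of information-based complexity \cite{NY}, from which we borrow the idea of a resisting oracle. Those bounds limit the speed of convergent methods, while (i) excludes convergence at any speed. It is also not caused by missing subgradients on the boundary, the difficulty studied in \cite{ZZX}.

The closest antecedents of (iii) need an interior point of one of the domains or $B=\NC_C$ \cite{Rock}, boundedness or quasi-boundedness \cite{Browder,BrHess}, or, in Hilbert space, norm continuity of $A$ \cite{Kob}. To our knowledge, (i)--(iii) are new.

Results (ii) and (iii) come from Theorem \ref{t:dense}. In its simplest form, it says that if $A$ is monotone and radially continuous on a closed convex set $C$ and $x\in C$, then the inequality $\la Ay,y-x\ra\ge0$ passes from any dense set of points $y\in C$ to all of $C$. This is routine for locally bounded operators, but local boundedness can fail when $C$ has empty interior. A related phenomenon, the quasi-continuity of linearly continuous functions with the Baire property on a whole Baire vector space, was found by Banakh and Maslyuchenko \cite{BM}. Their proof uses that homotheties preserve open sets, which is false inside a general convex set. We use monotonicity instead.

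Section \ref{s:pre} collects the background, and Section \ref{s:alg} describes the algorithm and its two variants. Results (ii) and (iii) are proved in Section \ref{s:conv}. Result (i) is proved in Section \ref{s:neg}, which can be read on its own. Section \ref{s:end} lists what remains open.

\section{Preliminaries}\label{s:pre}

We write $\NN:=\{0,1,2,\dots\}$, and $\Pi_C$ for the projection onto a nonempty closed convex set $C\subseteq\HH$. Coordinates in $\ell^2$ are numbered from $1$, the unit vectors are $e_n$, and $\ell^2_+$ is the nonnegative orthant. Some results are stated in a real Banach space $X$. There, $\la u,x\ra$ is the value of $u\in X^*$ at $x\in X$, and closures are taken in norm. A monotone operator $T$ is maximal exactly when every pair $(x,u)$ with $\la w-u,z-x\ra\ge0$ for all $(z,w)\in\gr(T)$ lies in $\gr(T)$. Such a pair is said to be \emph{monotonically related} to $T$.

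\begin{definition}
Let $D\subseteq X$ be convex. An operator $A:D\to X^*$ is \emph{hemicontinuous} if $t\mapsto\la A(x+t(y-x)),h\ra$ is continuous on $[0,1]$ for all $x,y\in D$ and $h\in X$. It is \emph{radially continuous} if this holds for $h=y-x$.
\end{definition}

\begin{remark}
Neither property makes a monotone operator locally bounded. On the compact convex set
\begin{equation}\label{Q}
Q:=\menge{x\in\ell^2_+}{\textstyle\sum_n nx_n\le1}
\end{equation}
put $(Ax)_n:=n\max\{2nx_n-1,0\}$. This operator is monotone. It is hemicontinuous because only finitely many of its coordinates are nonzero along any segment. Yet $e_n/n\to0$ and $\|A(e_n/n)\|=n$.
\end{remark}

We use three classical facts.

\begin{proposition}[Chapters 21 and 23 of \cite{BC}]\label{p:minty}
A monotone operator $T:\HH\rightrightarrows\HH$ is maximal if and only if $I+T$ is onto. In that case $J_{\alpha T}$ is nonexpansive on $\HH$ for every $\alpha>0$, and the sets $\overline{\dom}(T)$ and $\zer(T)$ are closed and convex.
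\end{proposition}

\begin{proposition}[Debrunner and Flor \cite{DF}]\label{p:DF}
Let $\Delta\subseteq\RR^m$ be nonempty, compact and convex, and let $\Phi:\Delta\to\RR^m$ be monotone. Then some $\lambda\in\Delta$ satisfies $\la\Phi\mu,\mu-\lambda\ra\ge0$ for all $\mu\in\Delta$.
\end{proposition}

If $\Phi$ is also radially continuous, we may replace $\mu$ by $\lambda+t(\mu-\lambda)$, divide by $t$ and let $t\downarrow0$. This gives $\la\Phi\lambda,\mu-\lambda\ra\ge0$ for all $\mu\in\Delta$.

\begin{proposition}[Asplund \cite{Asp}]\label{p:renorm}
A reflexive Banach space has an equivalent norm for which $\frac12\|\cdot\|^2$ is G\^ateaux differentiable.
\end{proposition}

The gradient $\mathcal J$ of this convex function is monotone and radially continuous, with $\la\mathcal Jx,x\ra=\|x\|^2=\|\mathcal Jx\|^2$.

Our halfspaces are built from averages of points of $\gr(B)$, as in the transportation formula of Burachik, Sagastiz\'abal and Svaiter \cite{BSS}. Define
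\[
\Sigma(B):=\conv\menge{(d,b,\la b,d\ra)}{(d,b)\in\gr(B)}.
\]
For a single-valued $A$ and $\zeta=(y,b,s)\in\Sigma(B)$, define the continuous affine function
\begin{equation}\label{psi}
\psi_\zeta(x):=\la Ay,y-x\ra+s-\la b,x\ra .
\end{equation}

\begin{lemma}\label{l:valid}
Let $B$ be monotone, and let $A$ be single-valued and monotone on $\conv\dom(B)$. If $w\in(A+B)x$, then $\psi_\zeta(x)\ge\la w,y-x\ra$ for every $\zeta=(y,b,s)\in\Sigma(B)$.
\end{lemma}
\begin{proof}
Write $\zeta=\sum_i\lambda_i(d^i,b^i,\la b^i,d^i\ra)$. Since $w-Ax\in Bx$,
\[
s-\la b,x\ra=\sum_i\lambda_i\la b^i,d^i-x\ra\ge\la w-Ax,y-x\ra .
\]
Add the inequality $\la Ay,y-x\ra\ge\la Ax,y-x\ra$.
\end{proof}

Finally, for a maximal monotone $B$ on $\HH$, let $D(B)$ be the set of first components of the points of $\overline{\Sigma(B)}$. It is convex, and $\dom(B)\subseteq D(B)\subseteq\overline{\dom}(B)$. If $B$ is linear, then $D(B)=\dom(B)$, because $\gr(B)$ is a closed subspace. If $B=\partial g$, then $D(B)\subseteq\dom(g)$, because the inequality $g(y)+g^*(b)\le s$ defines a closed convex set containing $\Sigma(B)$.

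\section{The Conceptual Algorithm}\label{s:alg}

Let $C:=\overline{\dom}(B)$, and let $A$ be single-valued and monotone on $\conv\dom(B)$. Each iteration uses one value of $A$, one resolvent of $B$, and the projection $\Pi_C$. The latter is the limit of $J_{\alpha B}$ as $\alpha\downarrow0$. It equals $J_B$ when $B=\NC_C$, and it is the identity when $\dom(B)$ is dense.

\begin{center}\fbox{\begin{minipage}{0.96\textwidth}
\noindent{\bf Conceptual Algorithm.}

\medskip
\noindent{\bf Step 0. (Initialization):} Choose $x^0\in\HH$.

\medskip
\noindent{\bf Step 1. (Backward step):} Choose $v^k\in\HH$ and $\alpha_k>0$, and compute
\[
d^k:=J_{\alpha_kB}(v^k),\qquad b^k:=(v^k-d^k)/\alpha_k .
\]

\noindent{\bf Step 2. (Forward step):} Choose a probability vector $\lambda^k$ supported in $\{0,\dots,k\}$, and set
\begin{gather*}
\zeta^k=(y^k,\bar b^k,s_k):=\sum_{i=0}^k\lambda^k_i\,(d^i,b^i,\la b^i,d^i\ra),\\
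T_k:=\menge{x\in\HH}{\la Ay^k+\bar b^k,x-y^k\ra\le s_k-\la\bar b^k,y^k\ra}.
\end{gather*}

\noindent{\bf Step 3. (Projection):} Set
\[
L_k:=\menge{x}{\la x^k-\Pi_C(x^k),x-\Pi_C(x^k)\ra\le0},\qquad
\Gamma_k:=\menge{x}{\la x^0-x^k,x-x^k\ra\le0}.
\]
Among $L_k,T_0,\dots,T_k$, let $H_k$ be a set farthest from $x^k$, and compute
\[
x^{k+1}:=\Pi_{H_k\cap\Gamma_k}(x^0).
\]
\end{minipage}}\end{center}

Observe that $T_k=\menge{x}{\psi_{\zeta^k}(x)\ge0}$. The projection in Step 3 is Haugazeau's \cite{Hau}. It has a closed formula, and it is the one used in Method 2 of \cite{BH}.

We always require that \emph{every finitely supported rational probability vector occur among the $\lambda^k$}. Let $V$ be the closed linear span of $x^0$ and of all the vectors $v^k$, $d^k$, $Ay^k$. The two variants differ in how much of the space they explore.
\begin{description}
\item[Method S.] The set $\menge{v^k}{\alpha_k=1}$ is dense in the span $V$.
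\item[Method D.] The set $\menge{v^k}{\alpha_k=1}$ is dense in $\HH$, so that $V=\HH$.
\end{description}
Method D needs $\HH$ to be separable. Method S can be run in any Hilbert space, as follows. Fix a list $(q^j)_{j\in\NN}$ in which every finitely supported rational sequence appears infinitely often, and fix any indices $k_0<k_1<\cdots$. At iteration $k=k_j$, take $\alpha_k=1$. Let $v^k$ be the linear combination, with coefficients $q^j$, of those vectors in the list $x^0,v^0,d^0,Ay^0,v^1,d^1,Ay^1,\dots$ that are already known. Take $\lambda^k=q^j$ whenever this is allowed in Step 2.

All other choices are free. In particular, when $Ax^k$ is defined, the remaining iterations may use $v^k=x^k-\alpha_kAx^k$ and $y^k=d^k$, with a stepsize accepted by a test such as \eqref{test}. The iterations $k_j$, which can be arbitrarily rare, then act as a safeguard.

\section{Convergence Analysis}\label{s:conv}

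We first reduce convergence to a statement about the halfspaces $T_k$. This part of the argument is standard for Haugazeau's method.

\begin{lemma}\label{l:haug}
Suppose that $A+B$ is maximal monotone and $\zer(A+B)\ne\varnothing$. Then the Conceptual Algorithm is well defined. If, in addition,
\begin{equation}\label{enough}
\Pi_V(\hat x)\in\zer(A+B)\quad\text{for every}\quad\hat x\in C\cap\bigcap_{k\in\NN}T_k,
\end{equation}
then $(x^k)_{k\in\NN}$ converges strongly to $\bar x:=\Pi_{\zer(A+B)}(x^0)$.
\end{lemma}
\begin{proof}
The set $Z:=\zer(A+B)$ lies in $C\subseteq L_k$, and in every $T_k$ by Lemma \ref{l:valid}. Also $Z\subseteq\Gamma_0=\HH$. If $Z\subseteq\Gamma_k$, then $x^{k+1}$ is defined, and the characterization of projections gives $Z\subseteq H_k\cap\Gamma_k\subseteq\Gamma_{k+1}$. So all iterates exist and $\|x^k-x^0\|\le\|\bar x-x^0\|$. From $x^{k+1}\in\Gamma_k$ we get
\[
\|x^{k+1}-x^k\|^2\le\|x^{k+1}-x^0\|^2-\|x^k-x^0\|^2,
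\]
and hence $x^{k+1}-x^k\to0$. Since $\dist(x^k,L_k)=\dist(x^k,C)$, for $i\le k$ we have
\[
\max\{\dist(x^k,C),\dist(x^k,T_i)\}\le\dist(x^k,H_k)\le\|x^{k+1}-x^k\|.
\]
Thus every weak accumulation point $\hat x$ lies in $C\cap\bigcap_iT_i$. Because $x^0\in V$,
\[
\|\Pi_V(\hat x)-x^0\|^2+\|\hat x-\Pi_V(\hat x)\|^2=\|\hat x-x^0\|^2\le\|\bar x-x^0\|^2 .
\]
By \eqref{enough}, this forces $\hat x=\Pi_V(\hat x)=\bar x$. Therefore $x^k\rightharpoonup\bar x$, and the bound $\|x^k-x^0\|\le\|\bar x-x^0\|$ makes the convergence strong.
\end{proof}

The difficulty is to prove \eqref{enough}. Only countably many values of $A$ are seen, and $\psi_\zeta(x)$ need not depend continuously on $\zeta$.

\subsection{Minty's Inequality on Dense Sets}

In this subsection $X$ and $Y$ are Banach spaces, $K\subseteq X\times Y$ is nonempty, closed and convex, $P:X\times Y\to X$ is the first projection, and $D:=P(K)$. Let $A:D\to X^*$ be monotone and let $z\in X$. We assume one of the following:
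\begin{description}
\item[(a)] $A$ is radially continuous and $z\in D$;
\item[(b)] $A$ is hemicontinuous and $z\in\overline D$.
\end{description}
Given a continuous function $\ell:K\to\RR$, we study
\[
\phi(\zeta):=\la A(P\zeta),P\zeta-z\ra+\ell(\zeta),\qquad\zeta\in K.
\]

Choose $\eta^n\in K$ with $z^n:=P\eta^n\to z$. In case (a), take a constant sequence with $z^n=z$. Choose $\theta_n>0$ with $\sum_n\theta_n=1$ and $\sum_n\theta_n\|\eta^n\|<\infty$. Then $\bar\eta:=\sum_n\theta_n\eta^n$ belongs to $K$. The set
\[
R:=\menge{(1-t)\zeta+t\bar\eta}{\zeta\in K,\ 0<t\le1}
\]
will serve as a substitute for the interior of $K$. If $\rho\in R$ and $\zeta\in K$, then the half-open segment $[\rho,\zeta[$ lies in $R$. Moreover, for each $n$, every $\rho\in R$ can be written as $(1-s)\zeta'+s\eta^n$ with $\zeta'\in K$ and $0<s<1$. Hence $p:=P\rho$ satisfies
\begin{equation}\label{twosided}
p+\tau(p-z^n)\in D\quad\text{for all sufficiently small }|\tau|,
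\end{equation}
where the threshold depends on $\rho$ and $n$.

The next lemma is a two-sided form of Br\'ezis's pseudomonotonicity argument \cite{Brezis}.

\begin{lemma}\label{l:pseudo}
Let $p\in P(R)$, and let $y^j\in D$ satisfy $y^j\to p$ and $\la Ay^j,y^j-p\ra\to0$. Then, for every $n$,
\[
\lim_{j\to\infty}\la Ay^j,y^j-z^n\ra=\la Ap,p-z^n\ra .
\]
\end{lemma}
\begin{proof}
Let $w_\tau:=p+\tau(p-z^n)\in D$ as in \eqref{twosided}. We have $w_\tau-y^j=\tau(y^j-z^n)-(1+\tau)(y^j-p)$. So monotonicity gives
\[
\tau\la Ay^j,y^j-z^n\ra\le\la Aw_\tau,w_\tau-y^j\ra+(1+\tau)\la Ay^j,y^j-p\ra .
\]
The right-hand side tends to $\tau\la Aw_\tau,p-z^n\ra$. Using both signs of the parameter, we obtain for small $\tau>0$
\[
\la Aw_{-\tau},p-z^n\ra\le\liminf_j\la Ay^j,y^j-z^n\ra\le\limsup_j\la Ay^j,y^j-z^n\ra\le\la Aw_\tau,p-z^n\ra .
\]
Let $\tau\downarrow0$ and use radial continuity.
\end{proof}

For $M\in\NN$ define
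\[
S_M:=\menge{y\in X}{\la Aw,y-w\ra\le M\|y-w\|\ \text{ for all }w\in D}.
\]
These sets are closed. They cover $D$, since by monotonicity a point $y\in D$ lies in $S_M$ as soon as $M\ge\|Ay\|$.

\begin{lemma}\label{l:usc}
The function $\phi$ has the following properties.
\begin{description}
\item[(i)] It is continuous on each segment contained in $R$, and on each segment $[\zeta,\bar\eta]$ with $\zeta\in K$.
\item[(ii)] If $M\in\NN$, $\zeta^j\in K\cap P^{-1}(S_M)$ and $\zeta^j\to\rho\in R$, then $\limsup_j\phi(\zeta^j)\le\phi(\rho)$.
\end{description}
\end{lemma}
\begin{proof}
(i) In case (b), $\phi$ is continuous on every segment of $K$. Consider case (a). When $y\to p$ along a segment of $D$, radial continuity gives $\la Ay,y-p\ra\to0$. So the first claim follows from Lemma \ref{l:pseudo} with $z^n=z$. The second follows directly from radial continuity, because $P\bar\eta=z$.

(ii) Let $y\in S_M\cap D$. In the definition of $S_M$ replace $w$ by $y+t(w-y)$, divide by $t$ and let $t\downarrow0$. This gives
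\begin{equation}\label{SM}
\la Ay,y-w\ra\le M\|y-w\|
\end{equation}
for $w\in D$, and then for $w\in\overline D$ by continuity in $w$. Put $y^j:=P\zeta^j$ and $p:=P\rho$. Monotonicity and \eqref{SM} yield
\[
\la Ap,y^j-p\ra\le\la Ay^j,y^j-p\ra\le M\|y^j-p\|,
\]
so $\la Ay^j,y^j-p\ra\to0$.

Fix $n$. For small $\tau>0$, the point $w:=p+\tau(z-z^n)$ lies in $\overline D$, since it is the midpoint of $p+2\tau(p-z^n)$ and $p+2\tau(z-p)$. Apply \eqref{SM} with $y^j-w=(y^j-p)+\tau(z^n-z)$ to get
\[
\limsup_j\la Ay^j,z^n-z\ra\le M\|z^n-z\|.
\]
Adding the limit in Lemma \ref{l:pseudo},
\[
\limsup_j\la Ay^j,y^j-z\ra\le\la Ap,p-z^n\ra+M\|z^n-z\|.
\]
Let $n\to\infty$ and use the continuity of $\ell$.
\end{proof}

We now apply Baire's theorem to the closure of a set on which the desired inequality fails.

\begin{theorem}\label{t:dense}
Assume {\rm(a)} or {\rm(b)}. If $\phi\ge0$ on a dense subset of $K$, then $\phi\ge0$ on $K$.
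\end{theorem}
\begin{proof}
Suppose that $\phi$ is negative at some point. Moving this point slightly toward $\bar\eta$ and using Lemma \ref{l:usc}(i), we see that
\[
G:=\menge{\rho\in R}{\phi(\rho)<0}
\]
is nonempty. The complete metric space $\overline G\subseteq K$ is covered by the closed sets $P^{-1}(S_M)$. By Baire's theorem, there are $M\in\NN$ and an open set $U\subseteq X\times Y$ with $\varnothing\ne U\cap\overline G\subseteq P^{-1}(S_M)$. Pick $\rho\in U\cap G$. By Lemma \ref{l:usc}(ii), there are $c>0$ and an open ball $W\subseteq U$ centered at $\rho$ such that
\begin{equation}\label{gap}
\phi\le-c\quad\text{on}\quad W\cap\overline G.
\end{equation}
In particular, $\phi$ takes no value in $]-c,0[$ on $W\cap R$.

Let $\zeta\in W\cap K$ be different from $\rho$. The segment $[\rho,\zeta[$ lies in $W\cap R$, and $\phi$ is continuous on it. Since $\phi(\rho)\le-c$, the intermediate value theorem shows that $[\rho,\zeta[\,\subseteq G$. Hence $\zeta\in\overline G$, and $\phi(\zeta)\le-c$ by \eqref{gap}. So $\phi$ is negative on the nonempty relatively open set $W\cap K$, contrary to the hypothesis.
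\end{proof}

\subsection{Maximality of the Sum}

The following consequence of Theorem \ref{t:dense} is used both for the sum theorem and for Method S.

\begin{proposition}\label{p:cuts}
Let $X$ be a Banach space, $B:X\rightrightarrows X^*$ maximal monotone, and $C:=\overline{\conv}\dom(B)$. Let $A:C\to X^*$ be monotone and radially continuous, let $x\in C$, and let $\Sigma_0$ be a dense subset of $\Sigma(B)$.
\begin{description}
\item[(i)] Let $g:X\to\RR$ be continuous. If $\psi_\zeta(x)\ge g(y)$ for all $\zeta=(y,b,s)\in\Sigma_0$, then the same holds for all $\zeta\in\Sigma(B)$.
\item[(ii)] If $\psi_\zeta(x)\ge0$ for all $\zeta\in\Sigma_0$, then $0\in(A+B)x$.
\end{description}
\end{proposition}
\begin{proof}
Let $K\subseteq C\times\RR$ be the closure of
\[
\menge{(y,\,s-\la b,x\ra+r)}{(y,b,s)\in\Sigma_0,\ r\ge0}.
\]
The closure is unchanged if $\Sigma_0$ is replaced by $\Sigma(B)$, so $K$ is convex.

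We claim that $(x,0)\in K$. Otherwise there are $u\in X^*$, $\theta\in\RR$ and $c>0$ with $\la u,y-x\ra+\theta\sigma\ge c$ for all $(y,\sigma)\in K$. Letting $r\to\infty$ shows that $\theta\ge0$, and $\theta=0$ is impossible because $x\in C$. Thus
\[
\la b+u/\theta,d-x\ra\ge c/\theta>0\quad\text{for all }(d,b)\in\gr(B).
\]
By maximality, $(x,-u/\theta)\in\gr(B)$. But this pair violates the last inequality, which proves the claim.

Hence case (a) of Theorem \ref{t:dense} applies with $z=x$ and $\ell(y,\sigma)=\sigma-g(y)$. Under the hypothesis of (i), it gives
\begin{equation}\label{onK}
\la Ay,y-x\ra+\sigma\ge g(y)\quad\text{for all }(y,\sigma)\in K,
\end{equation}
and (i) follows. For (ii), take $g=0$ and $(d,b)\in\gr(B)$. For $0<t\le1$, the point $(x+t(d-x),\,t\la b,d-x\ra)$ lies in $K$. So \eqref{onK} gives $\la A(x+t(d-x))+b,d-x\ra\ge0$. Letting $t\downarrow0$, we find that $(x,-Ax)$ is monotonically related to $B$. Therefore $-Ax\in Bx$.
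\end{proof}

\begin{theorem}\label{t:sum}
Let $C$ be a nonempty closed convex subset of a reflexive Banach space $X$, and let $A:C\to X^*$ be monotone. The following are equivalent:
\begin{description}
\item[(i)] $A$ is radially continuous;
\item[(ii)] $A+B$ is maximal monotone for every maximal monotone $B:X\rightrightarrows X^*$ with $\dom(B)\subseteq C$.
\end{description}
\end{theorem}
\begin{proof}
Assume (i). We may suppose that $C=\overline{\conv}\dom(B)$ and that the norm is as in Proposition \ref{p:renorm}. Let $(\tilde x,\tilde u)$ be monotonically related to $A+B$. Put
\[
A'y:=Ay+\mathcal J(y-\tilde x)-\tilde u,
\]
and let $\psi'_\zeta$ be the function \eqref{psi} formed with $A'$. The operator $A'$ is monotone and radially continuous on $C$.

Fix $(d^1,b^1)\in\gr(B)$, and consider a finite set $E=\{(d^i,b^i)\}_{i=1}^m\subseteq\gr(B)$ that contains it. In the spirit of Krauss's saddle functions \cite{Krauss}, define $\gamma_{ij}:=\frac12\la b^i+b^j,d^i-d^j\ra$. This matrix is skew-symmetric, and $\gamma_{ij}\le\la b^i,d^i-d^j\ra$ by monotonicity. For $\lambda$ in the unit simplex of $\RR^m$, put
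\[
d_\lambda:=\sum_j\lambda_jd^j,\qquad(\Phi\lambda)_i:=\la A'd_\lambda,d^i\ra+\sum_j\gamma_{ij}\lambda_j .
\]
Then $\Phi$ is radially continuous, and $\la\Phi\lambda-\Phi\mu,\lambda-\mu\ra=\la A'd_\lambda-A'd_\mu,d_\lambda-d_\mu\ra\ge0$. By Proposition \ref{p:DF} and the comment after it, some $\lambda$ satisfies $(\Phi\lambda)_i\ge\la\Phi\lambda,\lambda\ra$ for all $i$. With $x_E:=d_\lambda$, this implies
\begin{equation}\label{finite}
0\le\la A'x_E,d^i-x_E\ra+\sum_j\gamma_{ij}\lambda_j\le\la A'x_E+b^i,d^i-x_E\ra,\qquad i=1,\dots,m.
\end{equation}
Averaging these inequalities and using the monotonicity of $A'$, we get $\psi'_\zeta(x_E)\ge0$ for every $\zeta\in\Sigma(B)$ formed from the pairs in $E$. Moreover, \eqref{finite} with $i=1$ and the monotonicity of $A$ give
\[
\|x_E-\tilde x\|^2-\|x_E-\tilde x\|\,\|\tilde x-d^1\|\le\la\mathcal J(x_E-\tilde x),x_E-d^1\ra\le\la Ad^1+b^1-\tilde u,d^1-x_E\ra .
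\]
So the net $(x_E)$, directed by inclusion, is bounded. It has a weak accumulation point $x\in C$, and $\psi'_\zeta(x)\ge0$ for all $\zeta\in\Sigma(B)$. By Proposition \ref{p:cuts}(ii),
\[
\tilde u-\mathcal J(x-\tilde x)\in(A+B)x.
\]
Since $(\tilde x,\tilde u)$ is monotonically related to $A+B$, we obtain $-\|x-\tilde x\|^2\ge0$. Thus $x=\tilde x$ and $\tilde u\in(A+B)\tilde x$, which proves (ii).

Conversely, suppose that (i) fails on $[x,y]\subseteq C$. Put $x_t:=x+t(y-x)$ and $a(t):=\la Ax_t,y-x\ra$. The function $a$ is nondecreasing. After exchanging $x$ and $y$ if necessary, there are $t_0<1$ and $u\in X^*$ with
\[
a(t_0)<\la u,y-x\ra<\lim_{t\downarrow t_0}a(t).
\]
Then $(x_{t_0},u)$ is monotonically related to $A+\NC_{[x,y]}$, while $u-Ax_{t_0}\notin\NC_{[x,y]}(x_{t_0})$. So (ii) fails for $B=\NC_{[x,y]}$.
\end{proof}

\subsection{Convergence of Method S}

We return to the setting of Section \ref{s:alg}. Let $B_V$ be the operator on $V$ with graph $\gr(B)\cap(V\times V)$, and let $C_V:=\overline{\dom}(B_V)\subseteq C$.

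\begin{lemma}\label{l:V}
For either method, $B_V$ is maximal monotone on $V$, the set $\{\zeta^k\}_{k\in\NN}$ is a dense subset of $\Sigma(B_V)$, and $\Pi_V(C)\subseteq C_V$.
\end{lemma}
\begin{proof}
The continuous map $J_B$ sends a dense subset of $V$ into $V$, so $J_B(V)\subseteq V$. Hence $\gr(B_V)=\menge{(J_Bv,v-J_Bv)}{v\in V}$, and $B_V$ is maximal by Proposition \ref{p:minty}. The pairs $(d^k,b^k)$ form a dense subset of this graph. The requirement on $(\lambda^k)_{k\in\NN}$ then gives the second claim.

Let $(d,b)\in\gr(B)$ and $d':=\Pi_V(d)$. For $\alpha>0$ put $d_\alpha:=J_{\alpha B_V}(d')\in\dom(B_V)$. Since $(d'-d_\alpha)/\alpha\in Bd_\alpha\cap V$, the monotonicity of $B$ gives
\[
\|d'-d_\alpha\|^2\le\alpha\la b,d-d_\alpha\ra\le\alpha\|b\|\big(\|d-d'\|+\|d'-d_\alpha\|\big).
\]
So $d_\alpha\to d'$ as $\alpha\downarrow0$, and $d'\in C_V$. The last claim follows by taking closures.
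\end{proof}

\begin{theorem}\label{t:S}
Let $B$ be maximal monotone on an arbitrary real Hilbert space $\HH$. Let $A:\overline{\dom}(B)\to\HH$ be monotone and radially continuous, with $\zer(A+B)\ne\varnothing$. Then the sequence generated by {\bf Method S} converges strongly to $\Pi_{\zer(A+B)}(x^0)$.
\end{theorem}
\begin{proof}
The sum is maximal by Theorem \ref{t:sum}, so it suffices to verify \eqref{enough}. The operator $A_V:=\Pi_V\circ A$ is monotone and radially continuous on $C_V$. Since $Ay^k$ and $\bar b^k$ lie in $V$, the function $\psi_{\zeta^k}$ is the same for $A$ and for $A_V$, and
\begin{equation}\label{invariant}
\psi_{\zeta^k}=\psi_{\zeta^k}\circ\Pi_V .
\end{equation}
Let $\hat x\in C\cap\bigcap_kT_k$ and $p:=\Pi_V(\hat x)$. By Lemma \ref{l:V} and \eqref{invariant}, $p\in C_V$ and $\psi_{\zeta^k}(p)\ge0$ for all $k$. Proposition \ref{p:cuts}(ii), applied in $V$, gives $b^*:=-A_Vp\in B_Vp$.

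It remains to pass from $V$ to $\HH$. Let $(z,w)\in\gr(A+B)$. By \eqref{invariant} and Lemma \ref{l:valid},
\[
\psi_{\zeta^k}(\Pi_V(z))\ge\la w,y^k-z\ra\quad\text{for all }k\in\NN.
\]
As $\Pi_V(z)\in C_V$, Proposition \ref{p:cuts}(i) in $V$, with $g(y)=\la w,y-z\ra$, extends this inequality to the point $(p,b^*,\la b^*,p\ra)\in\Sigma(B_V)$. There it reads
\[
0=\la A_Vp+b^*,p-\Pi_V(z)\ra\ge\la w,p-z\ra .
\]
So $(p,0)$ is monotonically related to $A+B$, and $p\in\zer(A+B)$.
\end{proof}

\subsection{Convergence of Method D}

Exploring the whole space allows $A$ to be undefined on most of $\overline{\dom}(B)$.

\begin{theorem}\label{t:D}
Let $B$ be maximal monotone on a separable real Hilbert space $\HH$, and let $A:D(B)\to\HH$ be monotone and hemicontinuous. Suppose that $A+B$ is maximal monotone and $\zer(A+B)\ne\varnothing$. Then the sequence generated by {\bf Method D} converges strongly to $\Pi_{\zer(A+B)}(x^0)$.
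\end{theorem}
\begin{proof}
Let $\hat x\in C\cap\bigcap_kT_k$. Take $K=\overline{\Sigma(B)}$, $z=\hat x\in\overline{D(B)}$ and $\ell(y,b,s)=s-\la b,\hat x\ra$ in case (b) of Theorem \ref{t:dense}. Then $\phi(\zeta^k)=\psi_{\zeta^k}(\hat x)\ge0$, and the points $\zeta^k$ are dense in $K$ by Lemma \ref{l:V}. Hence $\phi\ge0$ on $K$. In particular, $\la Ad+b,d-\hat x\ra\ge0$ for all $(d,b)\in\gr(B)$. By maximality, $\hat x\in\zer(A+B)$, and Lemma \ref{l:haug} applies.
\end{proof}

For example, take $\HH=L^2(0,1)$, with $Bx=-x''$ and $Ax=x'+x^3-c$ on $H^2\cap H^1_0$, where $c\in\HH$. Theorem \ref{t:D} applies, although $A$ is unbounded near every point of its domain.

\begin{remark}
The two extra requirements of Theorem \ref{t:D} have a reason. Let $\HH=L^2(\RR)$ and $Bx=x'$ on $H^1(\RR)$. The choice $A=-B$ shows that maximality of the sum is no longer automatic. Next, let $Ax=x-2x'-c$, where $c$ is the characteristic function of $[0,1]$. Then $A+B$ is maximal, and its only zero is $x(t)=\int_t^\infty e^{t-s}c(s)\,ds$, which is positive for $t<0$. But $A$ and all the resolvents of $B$ preserve the property of vanishing for $t<0$. So no method that starts at $0$ and stays in the span of the vectors it computes can approach the solution.
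\end{remark}

\section{Nonexistence of Convergent Algorithms for Set-Valued Operators}\label{s:neg}

For a nonempty closed convex set $C\subseteq\HH$, let $\mathcal F(C)$ be the class of convex functions $f:\HH\to\,]-\infty,+\infty]$ with $\dom(f)=C$ that are uniformly continuous on $C$, have a subgradient at every point of $C$, and attain their minimum. For $f\in\mathcal F(C)$, put $A:=\partial f$ and $B:=\NC_C$. Then $A$, $B$ and $A+B=A$ are maximal monotone with domain $C$, and $\zer(A+B)$ is the set of minimizers of $f$.

\begin{definition}
A \emph{deterministic local algorithm} is a sequence of rules. For each $i\in\NN$, the $i$th rule assigns to the first $i$ answers an iterate $x^i\in\HH$ and a query point $y^{i+1}\in\HH$. The answer to a query $y$ is the germ of $f$ at $y$, so two functions that coincide near $y$ give the same answer. In a \emph{randomized local algorithm}, the rules depend on an element of a probability space, and the iterates and queries are random vectors for each fixed $f\in\mathcal F(C)$.
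\end{definition}

The germ determines $f(y)$ and the whole set $\partial f(y)$. The rules are arbitrary and may depend on $C$, so memory, backward steps and auxiliary computations are free. Any forward-backward method with finitely many forward steps per iteration fits this definition: repeat its current iterate during inner loops, and add dummy queries where needed.

\subsection{The Nonnegative Orthant}

Let $\HH:=\ell^2\times\ell^2$ and $C:=\ell^2_+\times\ell^2_+$, which is a copy of the nonnegative orthant of $\ell^2$. Write points as $(u,\xi)$. The first block carries a target that we will move, and the second is used to hide the moves from the algorithm.

Consider the norm $\nu(u):=(\sum_nu_n^2/n^2)^{1/2}\le\|u\|$. The \emph{length} of a finite or infinite sequence $(u^i)$ in $\ell^2_+$ is $\sum_{i\ge1}\nu(u^i-u^{i-1})$. A \emph{route} is a sequence $(u^i)_{i\in\NN}$ in $\ell^2_+$ of finite length such that $\nu(u^i-u^\infty)\to0$ for some $u^\infty\in\ell^2_+$.

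Given a route, integers $0=n_0<n_1<n_2<\cdots$ and $m\in\NN\cup\{\infty\}$, define
\begin{align}
h_m(u)&:=\nu(u-u^m)-\sum_{i=1}^m\big(\nu(u^i-u^{i-1})+2^{-i}\big),\nonumber\\
f_m(u,\xi)&:=\|\xi\|+\max\Big\{h_m(u),\ \sup_{1\le i\le m}\big(h_{i-1}(u)-4^i\xi_{n_i}\big)\Big\}\quad\text{for }(u,\xi)\in C,\label{fm}
\end{align}
and $f_m:=+\infty$ outside $C$. The index $i$ is always finite, and $\sup\varnothing=-\infty$. For finite $m$, the function $f_m$ depends only on $u^0,\dots,u^m$ and $n_1,\dots,n_m$. The triangle inequality gives
\begin{equation}\label{hdec}
h_i\le h_{i-1}-2^{-i},\qquad h_i\to h_\infty\ \text{ uniformly}.
\end{equation}

\begin{lemma}\label{l:fm}
Let $m\in\NN\cup\{\infty\}$.
\begin{description}
\item[(i)] The function $f_m$ has exactly one minimizer, and its first block is $u^m$.
\item[(ii)] $f_m\in\mathcal F(C)$.
\item[(iii)] If $1\le i\le m$, then $f_m=f_i$ on the open set $W_i:=\menge{(u,\xi)\in\HH}{4^i\xi_{n_i}<2^{-i}}$.
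\end{description}
\end{lemma}
\begin{proof}
(i) For $1\le i\le m$, the functions $g_i:=h_{i-1}-h_m$ are positive, uniformly bounded, and $2$-Lipschitz with respect to $\nu$. Let $\xi^*:=\sum_{i=1}^m4^{-i}g_i(u^m)e_{n_i}\in\ell^2_+$. Then $f_m(u^m,\xi^*)=\|\xi^*\|+h_m(u^m)$. For $(u,\xi)\in C$, put
\[
r:=\nu(u-u^m),\qquad s:=\max\Big\{0,\ \sup_{1\le i\le m}\big(g_i(u)-4^i\xi_{n_i}\big)\Big\},
\]
so that $f_m(u,\xi)=\|\xi\|+h_m(u^m)+r+s$. For each $i$ we have
\begin{equation}\label{xistar}
0\le\xi^*_{n_i}\le\xi_{n_i}+4^{-i}(2r+s).
\end{equation}
Hence $\|\xi^*\|\le\|\xi\|+(2r+s)/3$, and therefore
\[
f_m(u,\xi)\ge f_m(u^m,\xi^*)+(r+2s)/3 .
\]
So $(u^m,\xi^*)$ is a minimizer, and any minimizer $(u,\xi)$ has $r=s=0$ and $\|\xi\|=\|\xi^*\|$. By \eqref{xistar}, it follows that $\xi=\xi^*$.

(ii) Convexity is clear. For finite $m$, the function $f_m$ is Lipschitz on $C$. Since $\xi\ge0$ on $C$, \eqref{hdec} gives $0\le f_m-f_\infty\le\sup(h_m-h_\infty)$ there. Thus $f_\infty$ is a uniform limit of Lipschitz functions on $C$, and it is uniformly continuous.

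At each point of $C$, the maximum in \eqref{fm} is attained by $h_m$ or by one of the terms indexed by $i$. For $m=\infty$ this holds because $\limsup_i(h_{i-1}(u)-4^i\xi_{n_i})\le h_\infty(u)$. Adding $\|\xi\|$ to the attaining term gives a continuous convex function on $\HH$ that lies below $f_m$ and equals it at the given point. Its subgradients at that point are subgradients of $f_m$.

(iii) On $C\cap W_i$, the $i$th term exceeds $h_{i-1}(u)-2^{-i}\ge h_i(u)$. The function $h_m$ and all the terms of index larger than $i$ are at most $h_i(u)$. So only the first $i$ terms matter, both in $f_m$ and in $f_i$. Outside $C$, both functions are $+\infty$.
\end{proof}

Now fix a randomized local algorithm and $\varepsilon>0$. Given a finite or infinite sequence $u^0,u^1,\dots$ in $\ell^2_+$, we choose the indices $n_i$ recursively. Once $f_{i-1}$ is defined, let $\hat y^i$ be the $i$th query of the algorithm when it is run on $f_{i-1}$. The coordinates of a vector of $\ell^2$ tend to zero, so there is a least integer $n_i>n_{i-1}$ for which
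\begin{equation}\label{ni}
\PP(\hat y^i\notin W_i)\le2^{-i}\varepsilon .
\end{equation}
This defines $f_i$. For $i\in\NN$, let $\hat x^i$ be the iterate produced after $i$ answers in the run on $f_i$. All runs use the same random element. The index $n_i$ is not random, and neither $n_i$ nor $\hat x^i$ depends on the terms after $u^i$.

\begin{lemma}\label{l:couple}
For every route, with probability at least $1-\varepsilon$, the iterates of the algorithm on $f_\infty$ are $\hat x^0,\hat x^1,\hat x^2,\dots$.
\end{lemma}
\begin{proof}
By \eqref{ni}, the event that $\hat y^i\in W_i$ for all $i\ge1$ has probability at least $1-\varepsilon$. On this event, we show by induction on $i$ that the runs on all the functions $f_m$ with $i\le m\le\infty$ have the same first $i$ answers. This is trivial for $i=0$. If it holds for $i-1$, then all runs with $m\ge i-1$ make the same $i$th query, namely $\hat y^i$. By Lemma \ref{l:fm}(iii), those with $m\ge i$ receive the same answer. Comparing $m=i$ with $m=\infty$ proves the lemma.
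\end{proof}

\begin{theorem}\label{t:orthant}
Let $C$ be the nonnegative orthant of $\ell^2$. For every randomized local algorithm and every $\varepsilon>0$, there is $f\in\mathcal F(C)$ with a unique minimizer $x^*$ such that the iterates on $f$ satisfy
\[
\PP\big(x^i\rightharpoonup x^*\big)\le\varepsilon .
\]
In particular, every deterministic local algorithm fails to converge weakly to the unique minimizer of some $f\in\mathcal F(C)$.
\end{theorem}
\begin{proof}
Since $\varepsilon$ is arbitrary, it suffices to obtain the bound $2\varepsilon$. Suppose that the probability exceeds $2\varepsilon$ for every $f\in\mathcal F(C)$ with a unique minimizer. By Lemmas \ref{l:fm} and \ref{l:couple}, every route then satisfies
\begin{equation}\label{success}
\PP\big(\hat x^i\text{ converges weakly to the minimizer of }f_\infty\big)\ge\varepsilon .
\end{equation}
For $q\ge0$, consider the following statement.
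\begin{quote}
$\mathcal S(q)$: for all $M,\delta>0$, every nonempty finite sequence in $\ell^2_+$ has a finite extension $(u^0,\dots,u^m)$ that adds less than $\delta$ to its length and satisfies $\PP\big(\max_{i\le m}\|\hat x^i\|>M\big)\ge q$.
\end{quote}
The statement $\mathcal S(0)$ is trivial. We show that $\mathcal S(q)$ implies $\mathcal S(q+\varepsilon/2)$. This is a contradiction, since $\mathcal S(q)$ is false for $q>1$.

Assume $\mathcal S(q)$. Take $M,\delta>0$ and a finite sequence with last term $u$. Append the point $\bar u:=u+(M+1)e_n$, with $n$ so large that $\nu(\bar u-u)<\delta/2$. Note that $\|\bar u\|>M$. Then, for $j=1,2,\dots$ in turn, extend the current sequence by $\mathcal S(q)$ with the parameters $j$ and $2^{-j-2}\delta$, and append $\bar u$ again. Each return to $\bar u$ is no longer than the excursion that precedes it. So the total added length is less than $\delta$, and we obtain a route with $u^\infty=\bar u$.

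For this route, $\PP(\sup_i\|\hat x^i\|>j)\ge q$ for every $j$. Hence $(\hat x^i)$ is unbounded with probability at least $q$. By \eqref{success} and Lemma \ref{l:fm}(i), with probability at least $\varepsilon$ it converges weakly to a point of norm at least $\|\bar u\|>M$. These two events are disjoint, because weakly convergent sequences are bounded. Each of them implies $\sup_i\|\hat x^i\|>M$. Therefore
\[
\PP\big(\sup_i\|\hat x^i\|>M\big)\ge q+\varepsilon .
\]
A sufficiently long initial part of the route is thus an extension as required by $\mathcal S(q+\varepsilon/2)$.
\end{proof}

\subsection{A Compact Feasible Set}

The last proof uses that $C$ is unbounded. If several minimizers are allowed, the obstruction persists on a compact set.

\begin{theorem}\label{t:compact}
Let $\HH:=\RR\times\ell^2$ and $C:=[-1,1]\times Q$, with $Q$ as in \eqref{Q}. For every deterministic local algorithm, there is $f\in\mathcal F(C)$ on which the iterates do not converge weakly to any minimizer of $f$.
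\end{theorem}
\begin{proof}
Let $(\sigma_i)_{i\in\NN}$ be real numbers with $\sum_{i\ge1}|\sigma_i-\sigma_{i-1}|\le1$ and limit $\sigma_\infty$. For $(u,\xi)\in C$ and $m\in\NN\cup\{\infty\}$, now put
\begin{align*}
h_m(u)&:=\sigma_mu-\sum_{i=1}^m\big(|\sigma_i-\sigma_{i-1}|+2^{-i}\big),\\
f_m(u,\xi)&:=\max\Big\{h_m(u),\ \sup_{1\le i\le m}\big(h_{i-1}(u)-4^in_i\xi_{n_i}\big)\Big\},
\end{align*}
with $f_m:=+\infty$ outside $C$. Property \eqref{hdec} holds on $[-1,1]$, so the proofs of Lemma \ref{l:fm}(ii) and (iii) apply, with the minimum attained by compactness. Thus $f_m\in\mathcal F(C)$, and for $m\ge i$ we have $f_m=f_i$ on the open set
\[
W_i:=(\HH\setminus C)\cup\menge{(u,\xi)}{4^in_i\xi_{n_i}<2^{-i}}.
\]
Since $n\xi_n\to0$ for each $\xi\in Q$, we can choose $n_i>n_{i-1}$ so that $W_i$ contains the $i$th query of the run on $f_{i-1}$. As in Lemma \ref{l:couple}, the iterate $x^i$ on $f_\infty$ is then the iterate $x^i$ on $f_i$. In particular, its first coordinate $\tau_i$ depends only on $\sigma_0,\dots,\sigma_i$.

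We have $h_{i-1}-h_\infty\le3$ on $[-1,1]$, and the vector $\sum_{i\ge1}3\cdot4^{-i}e_{n_i}/n_i$ lies in $Q$. Hence $\min_{\xi\in Q}f_\infty(u,\xi)=h_\infty(u)$. So, if $\sigma_\infty\ne0$, every minimizer of $f_\infty$ has first coordinate $-\sign\sigma_\infty$.

Finally, take $\sigma_0:=1/4$ and
\[
\sigma_{i+1}:=\begin{cases}-\sigma_i/4,&\text{if }\ \tau_i\sign\sigma_i<-1/2,\\ \sigma_i,&\text{otherwise.}\end{cases}
\]
The total variation of this sequence is at most $5/12$. If the first case occurs only finitely often, then $\sigma_\infty\neq0$ and $\tau_i\sign\sigma_\infty\ge-1/2$ for large $i$. So $\tau_i$ does not converge to the first coordinate of a minimizer. If it occurs infinitely often, then each of the inequalities $\tau_i<-1/2$ and $\tau_i>1/2$ holds infinitely often, and $\tau_i$ has no limit.
\end{proof}

\begin{remark}
The proximal point algorithm converges weakly for every $f\in\mathcal F(C)$ \cite{RockPPA}. The obstruction is therefore due to forward access alone. Moreover, let $A^0x$ be the element of least norm of $\partial f(x)$. Then $A^0:C\to\HH$ is single-valued and monotone, and $\zer(A^0+\NC_C)$ is the set of minimizers of $f$. So radial continuity cannot be deleted from Theorem \ref{t:S}, whichever algorithm replaces Method S and even if only weak convergence is claimed.
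\end{remark}

\section{Concluding Remarks}\label{s:end}

The effort to remove assumptions from the forward operator has two different outcomes. For a single-valued operator on $\overline{\dom}(B)$, a one-dimensional continuity condition gives both the maximality of the sum and strong convergence to the best approximation solution. For a set-valued operator, maximal monotonicity of $A$, $B$ and $A+B$ does not allow any algorithm to guarantee even weak convergence. Some additional hypothesis, such as the customary boundedness of subgradients, is thus unavoidable.

Methods S and D are meant as existence results. They store all their halfspaces and rely on an enumeration, and we claim no rate or practical efficiency for them. Two questions remain open here. The first is whether $D(B)$ can be replaced by the possibly nonconvex set $\dom(B)$ in Theorem \ref{t:D}, under a suitable substitute for hemicontinuity. The second is whether strong monotonicity restores the existence of a convergent algorithm for general set-valued operators.

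\end{document}
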